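# Stability and Convergence of Hierarchical Clustering without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Single linkage is stable and convergent in the Gromov-Hausdorff sense, but it chains. We ask how much of this stability survives in a method whose clusters at height $t$ have diameter at most $t$. No deterministic method of this kind is both continuous and convergent, even on subsets of an interval. A randomized method can be stable and convergent. For each $\kappa>8$ we construct one that is within a factor $\kappa$ of the optimal cluster diameter at every level and converges almost surely on each compact metric space. Under perturbations of size $\delta$, which may depend on the random seed, the expected change in its output is $O(\delta n\log n)$ for $n$-point inputs and $O(\delta^{1/(D+1)})$ for inputs with covering numbers at most $t^{-D}$. We prove that, for such perturbations, both bounds are optimal up to logarithmic factors among randomized non-chaining methods with a constant approximation factor. For perturbations fixed in advance we prove weaker polynomial lower bounds. We make no claim of computational efficiency.

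**Keywords:** hierarchical clustering, chaining, stability, Gromov-Hausdorff distance, lower bounds

## 1. Introduction

A hierarchical clustering (HC) method turns a finite metric space into a dendrogram, which is the same thing as an ultrametric on its points. Inputs and outputs can therefore both be compared by the Gromov-Hausdorff distance $d_{GH}$. For single linkage (SL) this gives a very clean estimate.

**Theorem 1 (Carlsson and Mémoli, 2010, Proposition 26)** *For all finite metric spaces $X$ and $Y$,*
$$d_{GH}(\mathfrak T^{SL}X,\mathfrak T^{SL}Y)\le d_{GH}(X,Y).$$

Carlsson and Mémoli deduce that SL dendrograms of increasingly dense samples converge. They also point to a difficulty. SL *chains*: on $n$ points, a cluster formed at height $t$ can have diameter $(n-1)t$, and on a connected space the limiting dendrogram is a single point. Complete and average linkage resist chaining, but are discontinuous. Martínez-Pérez (2013) found instability in a broad class of linkage-based algorithms with unchaining conditions as well.

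These results leave open whether the conflict lies in the algorithms or in the goal. We consider all methods that are *non-chaining*, meaning that clusters at height $t$ have diameter at most $t$. Such a method is *$\kappa$-accurate* if, for every $k$, it reaches $k$ or fewer clusters by a height at most $\kappa$ times the optimal diameter of a $k$-clustering.

### 1.1 Stability and Convergence

For deterministic methods the conflict is unavoidable (Theorem 6). Randomization removes it. For each $\kappa>8$ we construct a $\kappa$-accurate randomized method that is stable in probability at each compact metric space (Theorem 11). Its dendrograms converge almost surely, to a limit whose covering numbers match those of the underlying space up to a constant change of scale (Corollary 12).

The method does not try to pick a net in the data in a stable way. It picks an *abstract* tree, one level at a time, and asks only that the tree can be placed in the data as a hierarchy of nets. The placement is free to change from one input to the next.

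### 1.2 Lower Bounds

Let $\operatorname{osc}(X,\delta)$ be the largest change in the output, for a fixed seed, over all inputs within distance $\delta$ of $X$. Theorem 1 says that $\operatorname{osc}(X,\delta)\le\delta$ for SL. For fixed $\kappa>8$, Theorems 11 and 14 give the following worst-case values of $\mathbf E\operatorname{osc}(X,\delta)$, up to constants.

| Inputs | Achieved by our method | Necessary for any $\kappa$-accurate method |
|---|---|---|
| at most $n$ points | $\delta\, n\ln n$ | $\delta\, n/\ln^2 n$, for some $\delta$ |
| covering numbers at most $t^{-D}$ | $\delta^{1/(D+1)}$ | $(\delta/\ln^2(1/\delta))^{1/(D+1)}$, for all small $\delta$ |

Even without accuracy, and with the perturbation fixed in advance, no randomized non-chaining method satisfies Theorem 1 in expectation with any constant factor (Corollary 15).

### 1.3 Related Work

Hierarchies of nets give an 8-approximation at every level (Charikar et al., 2004; Dasgupta and Long, 2005), and our trees are a relaxed form of these. The best possible factor, with no stability requirement, is $3+2\sqrt2$ (Arutyunova and Röglin, 2022).

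Selection by a random threshold and a random order is due to Calinescu et al. (2005). Its analysis through a logarithmic ratio of volumes follows Fakcharoenphol et al. (2004) and Mendel and Naor (2007). We apply this device to candidate trees instead of data points. Our lower bounds reduce to partitions of a cube. Isoperimetric obstructions for such partitions appear in Kindler et al. (2008), and Vander Woude et al. (2023) use the Brunn-Minkowski inequality for them.

Randomized clustering has been made stable under resampling (Esfandiari et al., 2023) and under deletion of a random point (Li et al., 2025). Density-based methods address chaining with a measure as part of the input (Rolle and Scoccola, 2024). Ishiki (2026) assigns a probability measure continuously to every compact metric space. We know of no earlier non-chaining method with a Gromov-Hausdorff modulus of continuity independent of the number of points.

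### 1.4 Organization of the Paper

§2 fixes notation. §3 formulates the problem and treats deterministic methods. §4 constructs the randomized method, §5 establishes its stability and convergence, and §6 gives the lower bounds. The longer proofs are in Appendix B.

## 2. Background and Notation

All metric spaces are nonempty and compact. A *correspondence* between $X$ and $Y$ is a set $R\subseteq X\times Y$ that projects onto both factors. Its *distortion* is the supremum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in R$. The distance $d_{GH}(X,Y)$ is half the infimal distortion (Burago et al., 2001). For subsets of a common space it is at most the Hausdorff distance $d_H$. For finite $X$, $\operatorname{sep}(X)$ is the smallest nonzero distance.

Let $N(X,t)$ be the least number of sets of diameter at most $t$ that cover $X$. For $D>0$, let
$$\mathcal G_D=\{X: N(X,t)\le t^{-D}\text{ for all }0<t\le1\}.$$

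In an ultrametric space $(U,u)$, the *clusters at height $t$* are the classes of the relation $u\le t$. There are $N(U,t)$ of them.

**Lemma 2** *If $U,Y$ are finite and $d_{GH}(U,Y)\le t/2$, then $N(U,t)\le|Y|$.*

**Proof** Take a correspondence of distortion at most $t$. The points of $U$ that correspond to a given $y$ form a set of diameter at most $t$. ∎

## 3. Hierarchical Clustering without Chaining

### 3.1 Formulation

A *randomized HC method* assigns to each finite metric space $(X,d)$ a random ultrametric space $\mathfrak TX=(X,u_X)$. All the $u_X$ are defined on one probability space, whose outcome we call the *seed*.

**Definition 3** *The method is **non-chaining** if $u_X\ge d$ almost surely, for every $X$. It is **$\kappa$-accurate**, where $\kappa\ge1$, if in addition, almost surely,*
$$N(\mathfrak TX,t)\le N(X,t/\kappa)\quad\text{for all }t>0.\tag{1}$$

**Definition 4** *The **oscillation** of $\mathfrak T$ at $X$ is the random quantity*
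$$\operatorname{osc}(X,\delta)=\sup\{d_{GH}(\mathfrak TX,\mathfrak TY): d_{GH}(X,Y)\le\delta\},$$
*where $Y$ ranges over the inputs on which $\mathfrak T$ is defined.*

**Remark 5 (Interpretation of the definitions)** Complete linkage is non-chaining when there are no ties. Condition (1) rules out making a method non-chaining merely by inflating its heights. As in Theorem 1, dendrograms are compared up to isometry, so stability concerns their shape and heights, not the membership of named points. Measurability of the supremum causes no difficulty: our upper bounds hold for measurable majorants, and our lower bounds use finitely many $Y$.

### 3.2 Deterministic Methods

**Theorem 6** *No deterministic non-chaining method has both of the following properties on finite subsets of $[0,1]$.*

1. *(Continuity) If $X$ is finite and $d_H(X_n,X)\to0$, then $\mathfrak TX_n\to\mathfrak TX$.*
2. *(Convergence) There is a compact space $U$ such that $\mathfrak TX_n\to U$ whenever $d_H(X_n,[0,1])\to0$.*

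**Proof** Suppose both hold. The limit $U$ is a compact ultrametric space, so its metric takes finitely many values above $1/4$. Choose $\tau\in(1/4,1/2)$ that is not one of them. By convergence, there is $\delta>0$ such that $\tau$ is not a value of $u_X$ whenever $d_H(X,[0,1])\le\delta$.

Fix an integer $m\ge1+1/\delta$. Let $F$ be the convex set of configurations $0=x_1<\dots<x_{2m}=1$ with all gaps at most $\delta$. For $X\in F$, let $b(X)$ be the size of the largest cluster at height $\tau$.

If $X'\in F$ is close enough to $X$, there is a correspondence between their outputs whose distortion is less than both $\operatorname{sep}(\mathfrak TX)$ and the distance from $\tau$ to the values of $u_X$. Each point of $X'$ then has exactly one partner. Since $|X|=|X'|$, the correspondence is a bijection, and it preserves the relation $u\le\tau$. Thus $b$ is locally constant, hence constant on $F$.

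For the equally spaced configuration $b\le m$, because clusters have diameter less than $1/2$.

Now let $X_0$ consist of $m$ equally spaced points from $0$ to $1$, and obtain $X\in F$ by adding $m$ points very near $0$. Then $X$ consists of $m$ clumps, one of which has $m+1$ points. Put $t=\min(\tau,\operatorname{sep}(X_0)/2)$. By continuity and Lemma 2, $\mathfrak TX$ has at most $m$ clusters at height $t$. No such cluster meets two clumps, since $u_X\ge d$. The clusters are therefore the clumps, and $b(X)\ge m+1$, a contradiction. ∎

## 4. A Randomized Method

Fix $0<\varepsilon\le1/4$ and put
$$r_j=2^{-j}\ \ (j\in\mathbb Z),\qquad h=4(1+2\varepsilon)\le6,\qquad \kappa_\varepsilon=\frac{2h}{1-\varepsilon}\le16.$$
Note that $\kappa_\varepsilon\to8$ as $\varepsilon\to0$. We define the method on all compact spaces.

### 4.1 Skeletons

A *skeleton of level $j$* is a finite rooted tree $S$ whose vertices carry levels $\ell(v)$. The root has level $-\infty$. Every other vertex $v$ has an integer level $\ell(v)\le j$, strictly greater than the level of its parent $p(v)$. The number $j$ is part of the data.

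An *extension* of a skeleton $S$ of level $j-1$ is the skeleton of level $j$ obtained by giving each $v\in S$ some number $a_v\ge0$ of new children of level $j$. The new children of $v$ are named $(v,j,1),\dots,(v,j,a_v)$, and all vertices other than the root are named in this way. So there are countably many skeletons, and extensions of $S$ correspond to vectors $(a_v)$. An extension $S'$ with $m=\sum_va_v$ new vertices has *weight*
$$w(S')=2^{-m-1}\binom{|S|+m-1}{m}^{-1}.\tag{2}$$
The weights of the extensions of $S$ sum to 1.

**Definition 7** *Let $S$ have level $j$. The **defect** $e(S,X)$ is the least $e\ge0$ for which some map $f:S\to X$, called a **witness**, satisfies:*

- *(a) $d(f(v),f(v'))\ge(1-2\varepsilon)r_i+2\varepsilon r_j-e$ for $v\ne v'$, where $i=\max(\ell(v),\ell(v'))$;*
- *(b) $d(f(v),f(p(v)))\le(1+2\varepsilon)r_{\ell(v)-1}-2\varepsilon r_j+e$ for every $v$ other than the root;*
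- *(c) every point of $X$ is within $r_j+e$ of $f(S)$.*

The minimum exists by compactness. Conditions (a) and (b) loosen slightly as $j$ grows. This allows each level to absorb the error made at the previous one.

**Lemma 8** *Let $S$ have level $j$.*

1. *$|e(S,X)-e(S,Y)|\le2d_{GH}(X,Y)$.*
2. *The points of a witness are pairwise at least $r_j-e(S,X)$ apart. If $e(S,X)<r_j/2$, then $N(X,3r_j)\le|S|\le N(X,r_j/2)$.*
3. *If $e(S,X)\le\varepsilon r_j$, then $S$ has an extension of defect zero in $X$.*

### 4.2 The Method

The seed consists of independent random variables: for each $j$, a threshold $\theta_j$ uniform on $[0,\varepsilon r_j]$, and for each skeleton $S$, an exponential clock $\xi_S$ of rate $w(S)$. Almost surely the clocks are distinct.

When $r_j>2\operatorname{diam}X$, let $S_j(X)$ be the one-vertex skeleton. Continue by the following rule.

> $S_j(X)$ is the extension $S$ of $S_{j-1}(X)$ that has the smallest clock among those with $e(S,X)\le\theta_j$.

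By Lemma 8, the set of eligible extensions is finite and nonempty. The rule also holds at the initial levels, where only the one-vertex skeleton is eligible.

Let $V=\bigcup_jS_j(X)$. For $v\in V$, let $\pi_i(v)$ be the first vertex of level at most $i$ in the sequence $v,p(v),p(p(v)),\dots$. For $v\ne v'$ set
$$u(v,v')=hr_i,\quad\text{where } i\text{ is the largest integer with }\pi_i(v)=\pi_i(v').$$
This is an ultrametric, since $\pi_i=\pi_i\circ\pi_{i+1}$. Define $\mathfrak T^\varepsilon X$ to be the completion of $(V,u)$. It depends only on the seed and the isometry type of $X$.

**Proposition 9** *The space $\mathfrak T^\varepsilon X$ is compact, and the following hold.*

1. *For all $t>0$, $N(X,t)\le N(\mathfrak T^\varepsilon X,t)\le N(X,t/\kappa_\varepsilon)$.*
2. *If $X$ is finite, a witness at any sufficiently large level is a bijection $V\to X$ under which $u\ge d$. With this identification, $\mathfrak T^\varepsilon$ is a $\kappa_\varepsilon$-accurate randomized HC method.*
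3. *If $S_j(X)=S_j(Y)$, then $d_{GH}(\mathfrak T^\varepsilon X,\mathfrak T^\varepsilon Y)\le3r_j$.*

The choice of witness in part 2 affects only the labels. Choosing it uniformly at random, at the first level with $(1+\varepsilon)r_j<\operatorname{sep}(X)$, makes the law of the output permutation invariant.

## 5. Metric Stability and Convergence of $\mathfrak T^\varepsilon$

### 5.1 Stability

Fix $X$ and $\delta>0$. Let $\mathcal E_j$ be the event that some $Y$ with $d_{GH}(X,Y)\le\delta$ has $S_{j-1}(Y)=S_{j-1}(X)$ but $S_j(Y)\ne S_j(X)$.

**Lemma 10** *Suppose that, for every seed, $S_{j-1}(X)$ has an extension of defect zero in $X$ and of weight at least $\exp(-H)$. Then*
$$\mathbf P(\mathcal E_j)\le\frac{(2+4H)\delta}{\varepsilon r_j}.$$

**Proof** We may assume $2\delta\le\varepsilon r_j$. Condition on the thresholds and clocks of levels below $j$, which fixes $S_{j-1}(X)$. Let $W(s)$ be the total weight of its extensions with defect at most $s$ in $X$. Then $g=\ln W$ satisfies $-H\le g\le0$ on $[0,\infty)$.

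Given $\theta_j=\theta\ge2\delta$, let $S$ have the smallest clock among the extensions with defect at most $\theta+2\delta$ in $X$. Suppose that $e(S,X)\le\theta-2\delta$, and let $Y$ be within $\delta$ of $X$. By Lemma 8(1), $S$ is eligible for $Y$, and every extension eligible for $Y$ was among its competitors. So every such $Y$ with the same skeleton at level $j-1$ selects $S$, as does $X$, and $\mathcal E_j$ fails.

The smallest of independent exponential clocks falls in a given subfamily with probability proportional to the total rate of that subfamily. Hence
$$\mathbf P(\mathcal E_j\mid\theta)\le1-\frac{W(\theta-2\delta)}{W(\theta+2\delta)}\le g(\theta+2\delta)-g(\theta-2\delta).$$
The integral of the right side over $[2\delta,\varepsilon r_j]$ equals
$$\int_{\varepsilon r_j-2\delta}^{\varepsilon r_j+2\delta}g-\int_0^{4\delta}g\ \le\ 4\delta H.$$
The range $\theta<2\delta$ contributes at most $2\delta$. Divide by $\varepsilon r_j$. ∎

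**Theorem 11** *For the method $\mathfrak T^\varepsilon$, with $Y$ in Definition 4 ranging over all compact spaces, the following hold.*

1. *(General spaces) For every compact $X$ and all $\delta,t>0$,*
$$\mathbf P(\operatorname{osc}(X,\delta)>t)\le\frac{96\,\delta\,N(X,t/12)}{\varepsilon t}.$$
2. *(Bounded dimension) If $X\in\mathcal G_D$ and $\delta\le1$, then $\mathbf E\operatorname{osc}(X,\delta)\le C_{\varepsilon,D}\,\delta^{1/(D+1)}$.*
3. *(Bounded size) If $|X|\le n$ and $n\ge2$, then $\mathbf E\operatorname{osc}(X,\delta)\le400\,\varepsilon^{-1}\delta\,n\ln n$.*

### 5.2 Convergence

**Corollary 12** *Let $Z$ be compact. Almost surely, $\mathfrak T^\varepsilon X_n\to\mathfrak T^\varepsilon Z$ for every sequence $X_n\to Z$. In particular, this holds almost surely when $X_n$ consists of the first $n$ points of an i.i.d. sample from a probability measure with support $Z$.*

**Proof** The quantity $\operatorname{osc}(Z,\delta)$ is monotone in $\delta$, and it tends to zero in probability by Theorem 11(1). It therefore tends to zero almost surely. An i.i.d. sample almost surely visits every open set of a countable base of $Z$, so $d_H(X_n,Z)\to0$. ∎

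By Proposition 9(1), the limit has the same upper and lower box dimensions as $Z$, even when $Z$ is connected. There is no conflict with Theorem 6: the inputs at which $\mathfrak T^\varepsilon$ is discontinuous depend on the seed.

## 6. Lower Bounds

One family of spaces yields all our lower bounds. Its small-scale structure forces the output to reveal the names of many clumps. The clumps can then be moved independently at a large scale.

**Example 1** Fix $\kappa\ge1$, and put $\gamma=1/(4\kappa)$ and $k=\lceil4\kappa\rceil$. Let $K=2^q\ge11k$ and $M=K/4$. Since $K\ge64$, $M$ is a multiple of 4.

For each $I\subseteq\{1,\dots,q\}$, form a *clump* $B_I$. It is a disjoint union of *groups*, one group of $a$ points for each $a\in I\cup\{q+1\}$. The group sizes determine $I$. The disjoint union of the $K$ clumps has at most $K(q+1)^2$ points.

For $s=(s_I)\in Q=[0,1)^K$, put $\bar s_I=\lfloor Ms_I\rfloor/M$. Let $X_s$ be this union with the following distance between distinct points:
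$$d_s(x,y)=\begin{cases}\gamma^3&\text{in the same group},\\ \gamma^2&\text{in different groups of one clump},\\ \max(\gamma,|\bar s_I-\bar s_J|)&x\in B_I,\ y\in B_J,\ I\ne J.\end{cases}$$
This is the maximum of an ultrametric and a pseudometric, so it is a metric. There are finitely many spaces $X_s$. Each has diameter at most 1, and
$$d_{GH}(X_s,X_{s'})\le\|\bar s-\bar s'\|_\infty.\tag{3}$$

Call the output on $X_s$ *good* if it dominates $d_s$ and satisfies the inequality in (1) at the three heights $\gamma^2/4$, $\gamma/4$ and $1/4$.

**Proposition 13** *Let $\mathfrak T$ be a randomized HC method, and put $\beta=2^{-10}\kappa^{-3}$.*

1. *If $\mathfrak T$ is $\kappa$-accurate, there is $s$ with $\mathbf P(\operatorname{osc}(X_s,4/K)>\beta)\ge3/8$. This remains true if only the spaces $X_{s'}$ are allowed as perturbations.*
2. *Suppose that, for each $s$, the output on $X_s$ is good with probability at least $0.99$. Then there are $s,s'$ with*
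$$d_{GH}(X_s,X_{s'})\le4\sqrt{\ln K/K}\quad\text{and}\quad\mathbf P\big(d_{GH}(\mathfrak TX_s,\mathfrak TX_{s'})>\beta\big)\ge3/8.$$

**Theorem 14** *Let $\mathfrak T$ be any $\kappa$-accurate randomized HC method. Below, the constant $c>0$ and the meaning of "large" and "small" depend only on $\kappa$ and, where it appears, $D$.*

1. *For large $n$, there are $\delta>0$ and $X$ with $|X|\le n$ such that*
$$\mathbf E\operatorname{osc}(X,\delta)\ge c\,\delta\,n/\ln^2n.$$
2. *For small $\delta$, there is a finite $X\in\mathcal G_D$ such that*
$$\mathbf E\operatorname{osc}(X,\delta)\ge c\,\big(\delta/\ln^2(1/\delta)\big)^{1/(D+1)}.$$
3. *(Perturbations fixed in advance) In each of these two settings there is also a fixed pair $X,Y$ in the stated class, with $d_{GH}(X,Y)\le\delta$, for which $\mathbf E\,d_{GH}(\mathfrak TX,\mathfrak TY)$ is at least, respectively,*
$$c\,\delta\sqrt{n/\ln^3n}\quad\text{(for some }\delta>0\text{)}\qquad\text{and}\qquad c\,\big(\delta^2/\ln^3(1/\delta)\big)^{1/(D+2)}.$$

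A Lipschitz method is automatically accurate at any given height with high probability. This allows us to drop the accuracy assumption.

**Corollary 15** *Suppose that a non-chaining randomized HC method satisfies*
$$\mathbf E\,d_{GH}(\mathfrak TX,\mathfrak TY)\le L\,d_{GH}(X,Y)$$
*for all $X,Y$ with at most $n$ points. For large $n$, $L\ge c\,(n/\ln^3n)^{1/8}$, where $c>0$ is an absolute constant.*

## 7. Discussion

The stability and convergence theorems for SL have no deterministic non-chaining counterpart, but they do have a randomized one. For accurate methods, and for stability against all nearby inputs at once, the price is determined up to logarithms. The Lipschitz constant 1 becomes $n$, and in dimension $D$ the exponent 1 becomes $1/(D+1)$.

Several questions remain. For a perturbation fixed before the seed is drawn, we only place the best exponent between $1/(D+1)$ and $2/(D+2)$, and the best Lipschitz constant between $\sqrt n$ and $n$ up to logarithms. The spaces in Example 1 have large doubling dimension, so we do not claim that the exponent $1/(D+1)$ is optimal for subsets of $\mathbb R^D$. We also do not know whether stability is compatible with accuracy 8 or less. Finally, computing a defect involves a search over placements of a tree, and we have no polynomial-time version of $\mathfrak T^\varepsilon$.

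## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $N(X,t)$, $\mathcal G_D$ | Covering number and the class of dimension $D$, §2 |
| $\operatorname{osc}(X,\delta)$ | Oscillation, Definition 4 |
| $w(S)$, $e(S,X)$ | Weight and defect of a skeleton, §4.1 |
| $S_j(X)$, $\pi_j$, $\mathfrak T^\varepsilon$ | Selected skeleton, ancestor map and method, §4.2 |
| $\mathcal E_j$ | Some nearby input first diverges at level $j$, §5.1 |
| $X_s$, $B_I$ | Spaces and clumps of Example 1 |

## Appendix B. Proofs

**Proof [Proof of Lemma 8]** (1) Move a witness across a correspondence of distortion $\eta$. Each of (a), (b) and (c) deteriorates by at most $\eta$.

(2) Since $r_i\ge r_j$, the right side of (a) is at least $r_j-e$. If $e<r_j/2$, a set of diameter at most $r_j/2$ contains at most one point of the witness. By (c), $X$ is covered by $|S|$ balls of diameter at most $3r_j$.

(3) Take a witness $f$. Because
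$$2\varepsilon r_j-e(S,X)\ge\varepsilon r_j=2\varepsilon r_{j+1},$$
the old vertices satisfy (a) and (b) at level $j+1$ with $e=0$. Add points of $X$ one at a time, each more than $r_{j+1}$ away from $f(S)$ and from the points already added, until this is impossible. The process ends by compactness. Now (c) holds, and so does (a) for pairs involving a new point. Give each new point a nearest old vertex as its parent. The distance to this parent is at most
$$(1+\varepsilon)r_j=(1+2\varepsilon)r_j-2\varepsilon r_{j+1},$$
which is (b). ∎

**Proof [Proof of Proposition 9]** For $hr_j\le t<2hr_j$, the clusters at height $t$ are the fibres of $\pi_j$, extended to the completion by continuity. So $N(\mathfrak T^\varepsilon X,t)=|S_j(X)|$. This is finite for every $j$, which gives compactness.

(1) Lemma 8(2) gives $N(X,t)\le N(X,3r_j)\le|S_j(X)|$. It also shows that the points of a witness are at least $(1-\varepsilon)r_j>t/\kappa_\varepsilon$ apart. Hence $|S_j(X)|\le N(X,t/\kappa_\varepsilon)$.

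(2) Once $(1+\varepsilon)r_j<\operatorname{sep}(X)$, a witness $f$ for $S_j(X)$ is onto by (c) and injective by (a). The skeleton therefore has $|X|$ vertices from this level on. Levels strictly decrease along a path to the root, so (b) gives
$$d(f(v),f(\pi_i(v)))\le(1+2\varepsilon)\sum_{l>i}r_{l-1}=hr_i/2.$$
Thus $\pi_i(v)=\pi_i(v')$ implies $d(f(v),f(v'))\le hr_i$.

(3) Match the points of the two outputs that have the same image under $\pi_j$. Distances between different fibres are determined by the common skeleton. Distances within a fibre are at most $hr_j$. The distortion is therefore at most $hr_j\le6r_j$. ∎

**Proof [Proof of Theorem 11]** For any $Y$, the skeletons of $X$ and $Y$ agree at all sufficiently negative levels. So if no $\mathcal E_i$ with $i\le j$ occurs, then $S_j(Y)=S_j(X)$ for all $Y$ within $\delta$ of $X$. By Proposition 9(3), we then have $\operatorname{osc}(X,\delta)\le3r_j$.

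(1) Write $S=S_{i-1}(X)$, and let $S'$ be an extension of defect zero with $m$ new vertices. By (2) and Lemma 8(2),
$$\ln\frac1{w(S')}\le(|S|+2m)\ln2\le(2\ln2)\,N(X,r_i/2).$$
Lemma 10 gives $\mathbf P(\mathcal E_i)\le8\delta N(X,r_i/2)/(\varepsilon r_i)$. Choose $j$ with $t/6<r_j\le t/3$. Summing over $i\le j$,
$$\mathbf P(\operatorname{osc}(X,\delta)>t)\le\frac{16\,\delta\,N(X,r_j/2)}{\varepsilon r_j}\le\frac{96\,\delta\,N(X,t/12)}{\varepsilon t}.$$

(2) Proposition 9(1) gives $\operatorname{diam}\mathfrak T^\varepsilon Y\le16\operatorname{diam}Y$. Here $\operatorname{diam}Y\le1+2\delta\le3$, so $\operatorname{osc}(X,\delta)\le24$. For $t\le24$ we have $N(X,t/12)\le(24/t)^D$. Integrating the tail bound from $t_0=\delta^{1/(D+1)}$ gives
$$\mathbf E\operatorname{osc}(X,\delta)\le t_0+\frac{96\cdot24^D}{\varepsilon D}\,\delta\,t_0^{-D}=C_{\varepsilon,D}\,t_0.$$

(3) Considering the first level at which $\mathcal E_j$ occurs, we obtain
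$$\operatorname{osc}(X,\delta)\le48\delta+6\sum_{j:\,r_j>8\delta}r_j\mathbf 1_{\mathcal E_j}.$$
Put $\Delta_j=N(X,r_j/2)-N(X,8r_j)$. The sum $\sum_j\Delta_j$ telescopes to $4(|X|-1)$.

Let $r_j>8\delta$. An extension of $S_{j-1}(X)$ that is eligible for some $Y$ within $\delta$ of $X$ has defect at most $\varepsilon r_j+2\delta<r_j/2$ in $X$. By Lemma 8(2), it has at most $N(X,r_j/2)$ vertices, whereas $|S_{j-1}(X)|\ge N(X,8r_j)$. It therefore has at most $\Delta_j$ new vertices.

If $\Delta_j=0$, there is only one such extension, and $\mathcal E_j$ is empty. Otherwise, an extension of defect zero has $m\le\Delta_j$ new vertices. The binomial coefficient in (2) is at most $n^m$, so Lemma 10 applies with $H=3\Delta_j\ln n$. In both cases
$$\mathbf P(\mathcal E_j)\le\frac{15\,\delta\,\Delta_j\ln n}{\varepsilon r_j}.$$
Hence $\mathbf E\operatorname{osc}(X,\delta)\le48\delta+360\,\varepsilon^{-1}\delta n\ln n\le400\,\varepsilon^{-1}\delta n\ln n$. ∎

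### B.1 The Proof of Proposition 13

Write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R^K$. We use two classical inequalities.

- **Brunn-Minkowski** (see Gardner, 2002). If $A,B\subseteq\mathbb R^K$ are nonempty and bounded, and $A$, $B$ and $A+B$ are measurable, then $|A+B|^{1/K}\ge|A|^{1/K}+|B|^{1/K}$.
- **Hypercontractivity** (Nelson, 1973). Let $z$ and $\tilde z$ be independent standard Gaussian vectors, let $0\le\rho<1$, and put $z'=\rho z+\sqrt{1-\rho^2}\,\tilde z$. For every Borel set $A$, $\mathbf P(z\in A,z'\in A)\le\mathbf P(z\in A)^{2/(1+\rho)}$.

**Step 1: the structure of a good output.** Let $u$ be good for $X_s$. Since $u\ge d_s$, each cluster at height $\gamma^2/4$ lies in a group. There are at most $N(X_s,\gamma^3)$ such clusters, which is at most the number of groups. So these clusters are exactly the groups. In the same way, the clusters at height $\gamma/4$ are exactly the clumps. Thus
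$$\begin{aligned}&u\le\gamma^2/4\text{ within groups},&&u\ge\gamma^2\text{ between groups},\\&u\le\gamma/4\text{ within clumps},&&u\ge\gamma\text{ between clumps}.\end{aligned}\tag{4}$$
At height $1/4$ there are at most $N(X_s,\gamma)\le k$ clusters. So $u$ takes at most $k-1<1/\gamma$ values above $1/4$.

Let $\tau$ be uniform on $[3/8,1/2]$ and independent of the seed. The clusters at height $\tau$ define a partition $\Pi(s)$ of the $K$ indices $I$ into at most $k$ parts. Put $\eta=\gamma^3/8=2\beta$. Say that $\tau$ is *critical for $s$* if it is within $\eta$ of a value of $u$. Given a good $u$, this has probability at most
$$\gamma^{-1}\cdot2\eta\cdot8=2\gamma^2\le1/8.$$

**Step 2: close outputs give equal partitions.** Suppose that the outputs $u,u'$ on $X_s,X_{s'}$ are good, and that $\tau$ is not critical for $s$. We claim that
$$\Pi(s)\ne\Pi(s')\ \Longrightarrow\ d_{GH}(\mathfrak TX_s,\mathfrak TX_{s'})>\beta.\tag{5}$$

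If the conclusion fails, there is a correspondence of distortion at most $\eta$. All nonzero values of $u$ and $u'$ are at least $\gamma^3>\eta$, so it is a bijection. By (4), it carries groups onto groups and clumps onto clumps. Group sizes identify the clumps, so it carries each $B_I$ onto itself. Since $\tau$ is not critical, it carries the relation $u\le\tau$ to the relation $u'\le\tau$. Hence $\Pi(s)=\Pi(s')$.

**Step 3: each partition occurs on a small set.** Fix the seed and $\tau$. For a partition $P$, let $A_P$ be the set of $s\in Q$ whose output is good and has $\Pi(s)=P$. It is a union of grid cubes of side $1/M$.

For $s\in A_P$, the numbers $\bar s_I$ in each part of $P$ differ by at most $1/2$, because $u\ge d_s$. Since $M$ is a multiple of 4, the corresponding $s_I$ lie all in $[0,3/4)$ or all in $[1/4,1)$. Using $K\ge11k$ and $(16/15)^{11}>2$,
$$|A_P|\le2^k(3/4)^K\le(4/5)^K.\tag{6}$$

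**Step 4: proof of part 1.** Almost surely, all the outputs are good. Call $s,s'\in Q$ *neighbours* if $\|s-s'\|_\infty\le1/M$. Then also $\|\bar s-\bar s'\|_\infty\le1/M$, so $d_{GH}(X_s,X_{s'})\le4/K$ by (3).

Let $A_P^\circ$ consist of the points of $A_P$ all of whose neighbours lie in $A_P$. This too is a union of grid cubes, and
$$(1-1/M)A_P^\circ+(1/M)Q\subseteq A_P.$$
If $A_P^\circ$ is nonempty, put $\alpha=|A_P^\circ|^{1/K}$. By (6), $\alpha\le4/5$, so $1-\alpha\ge\alpha/4$. Brunn-Minkowski gives
$$|A_P|^{1/K}\ge\alpha+\frac{1-\alpha}{M}\ge\alpha\Big(1+\frac1K\Big).$$
Therefore $|A_P^\circ|\le|A_P|/2$.

Summing over $P$, at least half of $Q$ has a neighbour with a different partition. Now average over the seed and $\tau$. Some fixed $s$ has such a neighbour with probability at least $1/2$. Discard the event that $\tau$ is critical for $s$, and apply (5). The remaining probability is at least $3/8$.

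**Step 5: proof of part 2.** Take $\rho=1-8/K$, and let $z,z'$ be as above, independent of the seed and $\tau$. Put $s_I=\Phi(z_I)$ and $s'_I=\Phi(z'_I)$, where $\Phi$ is the standard normal distribution function. Both $s$ and $s'$ are uniform on $Q$.

By hypercontractivity and (6), the probability that both outputs are good and $\Pi(s)=\Pi(s')$ is at most
$$\mathbf E\sum_P|A_P|^{2/(1+\rho)}\le(4/5)^{K(1-\rho)/2}=(4/5)^4<0.41.$$

Each $z_I-z'_I$ is centred Gaussian with variance $16/K$. By a union bound, $\|z-z'\|_\infty\le8\sqrt{\ln K/K}$ except with probability at most $2/K\le1/32$. Since $\Phi$ is $0.4$-Lipschitz, (3) then gives
$$d_{GH}(X_s,X_{s'})\le3.2\sqrt{\ln K/K}+4/K\le4\sqrt{\ln K/K}.$$

Thus, with probability at least
$$1-0.02-0.41-1/8-1/32>3/8,$$
this distance bound holds, both outputs are good, the partitions differ, and $\tau$ is not critical for $s$. On this event (5) applies. Averaging over $(s,s')$ gives a fixed pair with the required properties. ∎

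### B.2 The Proofs of Theorem 14 and Corollary 15

**Proof [Proof of Theorem 14]** For inputs with at most $n$ points, take the largest $K=2^q$ with $K(q+1)^2\le n$. Then $K\asymp n/\ln^2n$. Proposition 13(1) with $\delta=4/K$ gives part 1. Proposition 13(2) with $\delta=4\sqrt{\ln K/K}$ gives the first bound in part 3.

For $\mathcal G_D$, put $\lambda=(K(q+1)^2)^{-1/D}$. The rescaled space $\lambda X_s$ has diameter at most $\lambda$ and at most $\lambda^{-D}$ points, so it lies in $\mathcal G_D$. The method $X\mapsto\lambda^{-1}\mathfrak T(\lambda X)$ is also $\kappa$-accurate. Applying Proposition 13 to it, we obtain an expected change of at least $3\beta\lambda/8$ in the output of $\mathfrak T$. The perturbation has size at most $4\lambda/K$ in the first case, and at most $4\lambda\sqrt{\ln K/K}$ in the second.

Given small $\delta$, choose the least $K$ allowed in Example 1 for which the relevant size is at most $\delta$. That size is then comparable to $\delta$, and $\ln K\asymp\ln(1/\delta)$. Since $K\asymp\lambda^{-D}/\ln^2(1/\delta)$, we obtain
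$$\lambda^{D+1}\asymp\frac{\delta}{\ln^2(1/\delta)}\qquad\text{and}\qquad\lambda^{D+2}\asymp\frac{\delta^2}{\ln^3(1/\delta)},$$
respectively. These give part 2 and the second bound in part 3. ∎

**Proof [Proof of Corollary 15]** The claimed bound tends to infinity, so we may replace $L$ by $\max(L,1)$. Put $\kappa=600L$.

Let $|X|\le n$ and $t>0$. Choose one point from each set of an optimal cover of $X$ by sets of diameter at most $t/\kappa$. These points form a space $Y$ with $|Y|\le N(X,t/\kappa)$ and $d_{GH}(X,Y)\le t/\kappa$. By Markov's inequality,
$$\mathbf P\big(d_{GH}(\mathfrak TX,\mathfrak TY)>t/2\big)\le2L/\kappa=1/300.$$
By Lemma 2, the inequality in (1) therefore holds at height $t$ with probability at least $1-1/300$.

Take the largest $K=2^q$ with $K(q+1)^2\le n$. If $K<11\lceil4\kappa\rceil$, then $L\ge cK$, which is stronger than the claim. Otherwise Example 1 is defined, and each output is good with probability at least $0.99$. Proposition 13(2) gives
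$$4L\sqrt{\ln K/K}\ \ge\ \tfrac38\,2^{-10}(600L)^{-3}.$$
Hence $L^8\ge c'K/\ln K\ge c''n/\ln^3n$. ∎
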